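# Time Reversibility and the Sample Complexity of Learning Latent Linear Dynamics from Video

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many frames of passive video are needed to recover the $d$-dimensional state of a linear Gaussian system that is seen through an arbitrary nonlinear rendering. The learner is given only a class $\Phi$ containing a correct decoder. We show that the answer turns on time reversibility. For reversible systems, a contrastive objective recovers the state to squared error $\epsilon$ from $\tilde O(d^3(d^2+\ln|\Phi|)/\epsilon)$ frames, with polynomial dependence on the conditioning of the dynamics and with no isotropy or eigengap assumption. For general systems the sample complexity is $d^{\Theta(k)}$, where $k$ measures the spread of the system's time scales. In particular, no bound polynomial in all the parameters is possible, even when the dynamics are known and $|\Phi|=2$.

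## 1 Introduction

Self-supervised world models are trained on video, often without actions or labels, in the hope that their representation exposes the state of the world. The basic theoretical model for this task is a linear Gaussian system observed through an unknown nonlinear map. With unlimited data, several objectives identify the state up to a linear transformation [González Laiz et al., 2025; Klindt et al., 2026]. But a latent state may have hundreds of coordinates, and identifiability is of little use if it takes exponentially many frames. Can the state be learned from a number of frames that is polynomial in its dimension?

Two obstacles stand in the way. First, when the system has several time scales, a nonlinear function of the slow coordinates can be more predictable than a true fast coordinate. There are $d^{\Theta(k)}$ independent such functions of degree $k$, and the learner must rule out all of them. Second, in high dimension, consecutive frames are very easy to distinguish from unrelated ones. A contrastive classifier can then be almost perfect while ignoring half of the state. To our knowledge, existing quantitative results for passive data either assume a single time scale or have constants that are not controlled polynomially in $d$ (Section 7).

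We answer the question in both directions. For time-reversible systems, a least-squares contrastive loss with an inner-product critic overcomes both obstacles. Its excess risk satisfies an exact identity in which every nonlinear component of the representation pays a penalty. This gives a polynomial sample bound whose dependence on $\ln|\Phi|/\epsilon$ is optimal up to logarithmic factors.

For irreversible systems the first obstacle cannot be removed. We construct a random function of the slow coordinates that imitates an independent fast coordinate throughout a superpolynomially long video. We also give a moment-based algorithm that works for general systems and matches this lower bound up to a constant factor in the exponent.

## 2 Preliminaries

The latent state follows a stationary linear system, written in whitened coordinates:
$$z_1\sim N(0,I_d),\qquad z_{t+1}=Az_t+w_t,\qquad w_t\sim N(0,I-AA^\top).$$
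The learner observes frames $x_t\sim q(\cdot\mid z_t)$ in an arbitrary space $\mathcal X$, drawn independently given the states. Both $A$ and $q$ are unknown. The process is *time-reversible* exactly when $A=A^\top$.

**Assumption 1.** The singular values of $A$ lie in $[\lambda,1-\lambda]$ for a known $\lambda\in(0,1/2]$.

Some lower bound is needed, since a white-noise coordinate cannot be told apart from rendering noise.

**Assumption 2.** The learner has a finite class $\Phi$ of maps $\mathcal X\to\mathbb R^d$ containing some $\phi^\star$ with $\phi^\star(x_t)=z_t$ almost surely.

The other members of $\Phi$ are arbitrary. They need not be smooth or invertible.

**Learning goal.** The learner outputs a map $\hat\phi:\mathcal X\to\mathbb R^d$, which is judged by its best linear probe:
$$\operatorname{err}(\hat\phi)=\min_{W,w}\ \mathbb E\,|W\hat\phi(x)+w-z|^2 .$$

**Data.** Our algorithms use independent clips of three consecutive frames. One long video also suffices. If $n$ clips are cut from it with gaps of length $g$, and $(1-\lambda)^{2g}\le 1/2$, their KL divergence from independent clips is
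$$-\tfrac{n-1}{2}\ln\det\big(I-A^g(A^g)^\top\big)\le nd(1-\lambda)^{2g}.$$
So $g=O(\lambda^{-1}\ln(nd/\delta))$ gives total variation at most $\delta$. Our lower bounds allow any fixed collection of independent clips, of any lengths.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\mathbb E|g|^2$. The map $[\phi]_R$ clips each coordinate of $\phi$ to $[-R,R]$. For a multi-index $\nu$, $H_\nu$ is the orthonormal Hermite polynomial of degree $|\nu|=\sum_j\nu_j$, and $\hat g_\nu=\mathbb E[g(x)H_\nu(z)]$. The letter $C$ denotes universal constants.

## 3 The Decorrelation Score

Suppose that $A=A^\top$. Call $(x,x')=(x_1,x_3)$ a *real* pair, and call two independent frames an *imposter* pair. We write $\mathbb E$ and $\mathbb E_\otimes$ for the two expectations. A real pair has latent transition matrix $P=A^2$, whose eigenvalues $\rho_j$ lie in $[\lambda^2,1-\lambda]$. Skipping a frame is what makes them positive.

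**Definition 1 (Decorrelation score).** Let
$$G^\star=P(I+P^2)(I-P^2)^{-2},\qquad B^\star=-P^2(I-P^2)^{-2},\qquad c^\star=\operatorname{tr}\big(P^2(I-P^2)^{-1}\big).$$
The decorrelation score is
$$S=z^\top G^\star z'+z^\top B^\star z+z'^\top B^\star z'+c^\star .$$

This is the derivative at $t=1$ of the log-density of $(z,z')$ when $P$ is replaced by $tP$. It compares real pairs with very slightly decorrelated ones. We cannot sample such pairs, but we can still learn $S$ from ordinary imposters, using the loss
$$\mathcal L(T)=\mathbb E[T^2]-2\big(\mathbb E[T]-\mathbb E_\otimes[T]\big).$$

**Lemma 1 (Excess risk).** Let $T(x,x')=\langle f(x),f(x')\rangle+b(x)+b(x')$, where $f$ and $b$ have moments of all orders. In the eigenbasis of $P$, with $\rho^\nu=\prod_j\rho_j^{\nu_j}$,
$$\mathcal E(T):=\mathcal L(T)-\mathcal L(S)=\mathbb E(T-S)^2+2\sum_{|\nu|\ge2}(|\nu|-1)\,\rho^\nu|\hat f_\nu|^2 .$$

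All proofs appear in the appendices. Over unrestricted critics, the pointwise minimizer of $\mathcal L$ is one minus the imposter-to-real density ratio, and that ratio is a *product* of $d$ factors. Lemma 1 shows that over inner-product critics the minimizer is $S$, a *sum* of $d$ terms. The first term of the identity forces the critic to use every coordinate. The second penalizes nonlinear features of all degrees at once.

## 4 Learning the Latent State

Our first algorithm minimizes the empirical version of $\mathcal L$. Below, $C_0$ is a sufficiently large universal constant, and $C_1$ is sufficiently large given $C_0$.

> **Algorithm 1: ScoreFit** (reversible systems)
>
> 1. From $2n$ clips, form $n$ independent triples $(x_i,x_i',\tilde x_i)$, each consisting of a real pair and an independent frame. Set $R=C_0\sqrt{\ln n}$.
> 2. Let $\mathcal T$ be the set of critics
> $$T(x,x')=u^\top Gu'+u^\top Bu+u'^\top Bu'+c,\qquad u=[\phi]_R(x),\quad u'=[\phi]_R(x'),$$
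> with $\phi\in\Phi$, $\ \lambda^2I\preceq G\preceq2\lambda^{-2}I$, $\ B=B^\top$, $\ \|B\|_{\rm op}\le\lambda^{-2}$ and $|c|\le d/\lambda$.
> 3. Find $\hat T\in\mathcal T$ minimizing $\sum_i\big[T(x_i,x_i')^2-2T(x_i,x_i')+2T(x_i,\tilde x_i)\big]$.
> 4. Return the clipped decoder of $\hat T$.

For a fixed decoder, step 3 is a convex problem. We make no claim about the cost of searching $\Phi$.

Without reversibility, the penalty in Lemma 1 has no fixed sign. Our second algorithm instead checks low-degree moments explicitly. It takes as input an integer $k\ge1$ with
$$\|A\|_{\rm op}^{k+1}\le\lambda/2. \tag{1}$$
Thus $k$ is roughly the ratio of the slowest time scale to the fastest.

> **Algorithm 2: MomentSieve** (general systems)
>
> 1. Set $\eta=\epsilon^2\lambda^{C_1}(2dk)^{-C_1k}$ and $R=C_0\sqrt{\ln(1/\eta)}$. Draw $\lceil\eta^{-9}\ln(2|\Phi|/\delta)\rceil$ independent pairs $(x,x')$ of consecutive frames.
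> 2. For each $\phi\in\Phi$, let $u,u'$ be its clipped outputs, and let $\hat A$ be the empirical mean of $u'u^\top$.
> 3. Accept $\phi$ if the singular values of $\hat A$ lie in $[3\lambda/4,1]$ and every entry of each of
> $$u,\quad uu^\top-I,\quad(|u|^2-d)^2-2d,\quad(u'-\hat Au)\,p(v),\quad(u-\hat A^\top u')\,p(v')$$
> has empirical mean in $[-\eta,\eta]$. Here $v,v'$ are the clipped outputs of any $\psi\in\Phi$, and $p$ is any monomial of degree at most $k$.
> 4. Return any accepted clipped decoder.

## 5 Theoretical Analysis

Throughout, Assumptions 1 and 2 hold and $\epsilon,\delta\in(0,1)$.

**Theorem 1 (Reversible systems).** Suppose that $A=A^\top$, and that $n\ge2$ satisfies
$$n\ \ge\ \frac{C\,d^3\ln^3n}{\lambda^{C}\,\epsilon}\Big(d^2\ln n+\ln\frac{|\Phi|}{\delta}\Big).$$
Then with probability at least $1-\delta$, ScoreFit returns $\hat\phi$ with $\operatorname{err}(\hat\phi)\le\epsilon$.

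We do not claim that the powers of $d$ and $\lambda$ are sharp. The dependence on the decoder class and the accuracy is sharp up to logarithms.

**Proposition 1.** For every integer $L\ge1$ and $\epsilon\le1/16$, there is a class with $|\Phi|=2^L$ for which achieving error $\epsilon$ with probability $2/3$ requires more than $L/(64\epsilon)$ frames. This holds for $d=1$ and $A=1/2$.

We now turn to general dynamics.

**Theorem 2 (General systems).** If (1) holds, MomentSieve uses at most $(2dk)^{Ck}(\lambda\epsilon)^{-C}\ln(2|\Phi|/\delta)$ pairs. With probability at least $1-\delta$, it returns $\hat\phi$ with $\operatorname{err}(\hat\phi)\le\epsilon$.

**Theorem 3 (Irreversible systems are hard).** Let $L\ge4$ be an integer and $m\ge1$ an odd integer. Put $d=L^2+1$ and $\lambda=2^{-16m}$. There are a matrix $A$ with singular values in $\{\lambda,1/2\}$ and a class with $|\Phi|=2$ for which the following holds. Suppose that a learner knows $A$, may output any map $\mathcal X\to\mathbb R^d$, and achieves error $1/100$ with probability $2/3$ for every rendering that satisfies Assumption 2. Then the number of frames it uses is at least
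$$\Big(\frac{L}{Cm}\Big)^{(m+1)/2}-Cd .$$

The systems in Theorem 3 satisfy (1) with $k=16m$. For $C\le k\le d^{1/4}$, constant accuracy and two decoders, Theorems 2 and 3 therefore show that the sample complexity is $d^{\Theta(k)}$.

Taking $m=\Theta(\ln d)$ makes $1/\lambda$ polynomial in $d$, while the lower bound becomes $d^{\Omega(\ln d)}$. By Theorem 1, every reversible system with the *same singular values* needs only $\operatorname{poly}(d)$ frames.

**Why does reversibility matter?** Consider a decoy coordinate that is a random function of the other coordinates $s$. Its covariance between two frames is $p(o)$, where $o$ is an overlap between the two values of $s$ and $p$ is a polynomial with nonnegative coefficients. The overlap fluctuates from pair to pair. For the decoy to look independent of $s$, the polynomial must be flat around the typical overlap.

A nonconstant polynomial with nonnegative coefficients is never flat at a positive point, and in a reversible system the typical overlaps at lag two are positive. An irreversible system can supply a negative overlap at every relevant lag, and there $p$ can be flat to high order.

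## 6 Do Standard Objectives Suffice?

Two examples show why the usual analyses do not give Theorem 1.

**Maximizing predictability.** Suppose that we maximize $\mathbb E\langle u,u'\rangle$ over centered, whitened features. If $\rho_1^2>\rho_d$, replacing $z_d$ by $(z_1^2-1)/\sqrt2$ preserves the constraints and strictly improves the objective. A coordinate is lost even with unlimited data.

**Logistic contrast.** Suppose that every $\rho_j=1/2$. The statistic $Y=\sum_{j\le d/2}z_jz_j'-d/8$ has mean $d/8$ on real pairs and $-d/8$ on imposters. The logistic loss is at most the exponential loss, so a Chernoff bound shows that a small constant multiple of $Y$ has risk $e^{-\Omega(d)}$. Yet $Y$ ignores half of the state. Logistic excess risk therefore certifies recovery only when it is exponentially small.

## 7 Related Work

Distinguishing real from imposter transitions was used for nonlinear ICA by Hyvärinen and Morioka [2017], and with a realizable decoder class by Misra et al. [2020]. We use the same sampling scheme and the same kind of realizability assumption. The bounds of Misra et al. scale with the number of latent states, which is exponential in $d$ after discretization. Mhammedi et al. [2020] learn latent linear systems with polynomially many samples, but they rely on control inputs.

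For passive data, Sprekeler et al. [2014] analyze how harmonics of slow sources mask fast ones. González Laiz et al. [2025] prove identifiability of latent dynamics in the population limit. The closest model is that of Klindt et al. [2026], who use Hermite expansions to prove exact and approximate linear identifiability when $A=\rho I$. Zhang et al. [2026] treat controlled Gaussian systems under a spectral separation condition. Our upper bounds need neither restriction, and we know of no earlier superpolynomial lower bound for this problem.

Lyu and Fu [2022] initiated the finite-sample analysis of contrastive nonlinear ICA. Their bound is exponential in the range of the critic, which grows with $d$. Jiang [2026] states faster rates for a model with auxiliary variables, under regularity assumptions on the loss and with problem-dependent constants.

The formula for $\mathcal L$ is least-squares importance fitting [Kanamori et al., 2009] for the imposter-to-real ratio; see also Tsai et al. [2021]. It differs from the spectral contrastive loss [HaoChen et al., 2021] by squaring the critic on real pairs rather than on imposters. Our contribution is the analysis over inner-product critics. Rhodes et al. [2020] and Choi et al. [2022] address saturated classifiers by sampling intermediate distributions, which Lemma 1 makes unnecessary here.

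The fourth-moment test in MomentSieve is in the spirit of Nualart and Peccati [2005] and Nourdin and Rosiński [2014]. Random functions that look like noise on small samples appear in the lower bounds of Kong and Valiant [2018].

## 8 Conclusion

Reversible latent linear dynamics can be learned from passive video with polynomially many frames. General dynamics cost $d^{\Theta(k)}$ frames. Our results concern Gaussian latent systems, and the lower bound uses a noisy rendering. Noiseless renderings and the exact powers of $d$ remain open.

# Appendices

**Notation and overview.** Appendix A proves Lemma 1. Appendices B and C prove Theorems 1 and 2, and Appendix D proves the lower bounds. We write $a\lesssim b$ for $a\le C\lambda^{-C}b$.

We use two standard Gaussian facts [Janson, 1997].

- *Mehler's formula.* If $(y_j,y_j')$ are independent standard Gaussian pairs with correlations $\rho_j$, then $\mathbb E[H_\nu(y')\mid y]=\rho^\nu H_\nu(y)$.
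- *Hypercontractivity.* A Gaussian polynomial of degree at most $k$ has $L^4$ norm at most $C^k$ times its $L^2$ norm.

## A Properties of the Decorrelation Score

In Appendices A and B we rotate the latent coordinates so that $P=\operatorname{diag}(\rho)$. Then $\phi^\star(x)$ is a rotation of $z$, and $\operatorname{err}$ is unchanged. Frames are independent given the states, so Mehler's formula gives
$$\mathbb E\langle g(x),g(x')\rangle=\sum_\nu\rho^\nu|\hat g_\nu|^2. \tag{2}$$

For a scalar or vector function $g$ of a frame, define the following functions of $z$:
$$K^{1/2}g=\sum_\nu\rho^{\nu/2}\hat g_\nu H_\nu,\qquad D_jg=\sum_{\nu:\,\nu_j\ge1}\sqrt{\nu_j}\,\rho^{(\nu-e_j)/2}\hat g_\nu H_{\nu-e_j}.$$
On polynomials, $D_j=K^{1/2}\partial_j$. Orthonormality and the inequality $m(1-\lambda)^{m-1}\le1/\lambda$ give
$$\sum_j\rho_j\|D_jg\|^2=\sum_\nu|\nu|\rho^\nu|\hat g_\nu|^2,\qquad\sum_j\|D_jg\|^2\le\|g\|^2/\lambda. \tag{3}$$

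Define also
$$\omega_j=\frac{z_j'-\rho_jz_j}{1-\rho_j^2},\qquad\tilde\omega_j=\frac{z_j-\rho_jz_j'}{1-\rho_j^2},\qquad U_{jl}=\tilde\omega_j\omega_l+\mathbf 1\{j=l\}\frac{\rho_j}{1-\rho_j^2}.$$
Expanding the product shows that $S=\sum_j\rho_jU_{jj}$.

**Lemma 2.** For scalar $g,g'\in L^4$ and $Y(x,x')\in L^2$:

1. $\mathbb E[\omega_jg(x')\mid x]=K^{1/2}D_jg$.
2. $\mathbb E[U_{jl}\,g(x)g'(x')]=\mathbb E[D_jg\cdot D_lg']$.
3. $\|\mathbb E[\omega Y\mid x]\|\lesssim\|Y\|$ and $\|\mathbb E[UY]\|_F\lesssim\|Y\|$.

*Proof.* In parts 1 and 2 we may replace $g,g'$ by their conditional means given the state. Both sides are continuous in $L^4$ and polynomials are dense, so we may take $g,g'$ to be polynomials.

Part 1 is Gaussian integration by parts in $z_j'$ given $z$. For part 2, let $\pi$ be the density of $(z,z')$. Then $U_{jl}=\partial_{z_j}\partial_{z_l'}\pi/\pi$. Integrating by parts twice gives $\mathbb E[\partial_jg(z)\,\partial_lg'(z')]$, and Mehler's formula finishes the computation.

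For part 3, the first bound follows from $\mathbb E[\omega\omega^\top\mid x]\preceq I/\lambda$ and Cauchy–Schwarz. For the second, $\mathbb EU=0$ by part 2. So for any matrix $E$, the sum $\sum_{jl}E_{jl}U_{jl}$ is a centered quadratic form in the Gaussian vector $(\tilde\omega,\omega)$, whose covariance is at most $I/\lambda$. Its $L^2$ norm is therefore $\lesssim\|E\|_F$, and the claim follows by duality. ∎

**Proof of Lemma 1.** The terms involving $b$ cancel in $\mathbb ET-\mathbb E_\otimes T$. They also vanish in $\mathbb E[TS]$, by part 2 of Lemma 2 with one function constant. So (2) and (3) give
$$\mathbb ET-\mathbb E_\otimes T=\sum_{|\nu|\ge1}\rho^\nu|\hat f_\nu|^2,\qquad\mathbb E[TS]=\sum_j\rho_j\|D_jf\|^2=\sum_\nu|\nu|\rho^\nu|\hat f_\nu|^2 .$$
The score $S$ itself has the required form, with the linear embedding $(G^\star)^{1/2}z$. For $T=S$ the two sums agree, so $\mathcal L(S)=-\mathbb ES^2$. Hence
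$$\mathcal E(T)=\mathbb E(T-S)^2+2\,\mathbb E[TS]-2(\mathbb ET-\mathbb E_\otimes T).$$
Substituting the two sums proves the lemma. ∎

## B Analysis of ScoreFit

The hypothesis of Theorem 1 implies $n\ge d$. Put $J=\sqrt d\,R$.

Fix $T\in\mathcal T$. It has the form in Lemma 1, with
$$f=G^{1/2}u,\qquad b=f^\top\tilde Bf+c/2,\qquad\tilde B=G^{-1/2}BG^{-1/2}.$$
Here $|f|\lesssim J$, $|T|\lesssim J^2$ and $\|\tilde B\|_{\rm op}\lesssim1$. Decompose
$$f(x)=\mu+Mz+h(x),$$
where $h$ is orthogonal to all affine functions of $z$. Thus $h$ contains both the nonlinear part of $f$ and its dependence on rendering noise. Write $\Delta=T-S$ and $\gamma=\mathcal E(T)+1/n$.

### B.1 From excess risk to recovery

**Lemma 3.** There is $\gamma_0\in(0,1]$ with $1/\gamma_0\lesssim1$ such that, whenever $\gamma\le\gamma_0$,
$$\|M^\top M-G^\star\|_F\lesssim\sqrt\gamma,\qquad\|M\|_{\rm op}+\|M^{-1}\|_{\rm op}\lesssim1,\qquad\|h\|^2\lesssim J^2\gamma .$$

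*Proof.* We have $|\nu|\le2(|\nu|-1)$ for $|\nu|\ge2$, and $\rho_j\ge\lambda^2$. So Lemma 1 and (3) give
$$\|\Delta\|^2+\|K^{1/2}h\|^2+\sum_j\|D_jh\|^2\lesssim\gamma. \tag{4}$$

*The linear part.* Note that $D_jf=Me_j+D_jh$, and that $D_jh$ has mean zero. By part 2 of Lemma 2,
$$\mathbb E[U_{jl}\Delta]=(M^\top M-G^\star)_{jl}+\mathbb E\langle D_jh,D_lh\rangle .$$
The last term forms a positive semidefinite matrix with trace $\lesssim\gamma$. Part 3 of Lemma 2 now gives the first claim. The second follows for small enough $\gamma_0$, because $\lambda^2I\preceq G^\star\preceq2\lambda^{-2}I$.

*A tail estimate.* We now know that $|h|\lesssim J+|z|$. The event $\max(|z|,|z'|)>J$ has probability at most $4de^{-R^2/2}$. Splitting on this event and applying Cauchy–Schwarz gives, for $C_0$ large,
$$\mathbb E\big[|h(x)|^2(J+|z|+|z'|)^2\big]\lesssim J^2\|h\|^2+n^{-2}. \tag{5}$$
The same bound holds under $\mathbb E_\otimes$.

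*The remainder.* Let $\xi=\mathbb E[\omega\Delta\mid x]$. By part 1 of Lemma 2,
$$\xi_j=(M^\top f)_j+\langle f,K^{1/2}D_jh\rangle+K^{1/2}D_jb-\mathbb E[\omega_jS\mid x].$$
The last term is affine in $z$. We pair this identity with $v=M^\top h$, which is orthogonal to affine functions:
$$\|v\|^2=\mathbb E\langle v,\xi\rangle-\sum_j\mathbb E\big[v_j\langle f,K^{1/2}D_jh\rangle\big]-\sum_j\mathbb E\big[K^{1/2}v_j\cdot D_jb\big]. \tag{6}$$
The first two terms are $\lesssim J\sqrt\gamma\,\|v\|$ in absolute value, by (4) and part 3 of Lemma 2.

For the third term, let $b_0=(\mu+Mz)^\top\tilde B(\mu+Mz)+c/2$. This is quadratic in $z$, so $D_jb_0$ is affine and orthogonal to $K^{1/2}v_j$. We may therefore replace $b$ by $b-b_0$. Since $|b-b_0|\lesssim|h|(J+|z|)$, equations (3), (4) and (5) bound the third term by
$$\lambda^{-1/2}\,\|K^{1/2}v\|\,\|b-b_0\|\lesssim\sqrt\gamma\,(J\|h\|+1/n).$$

Finally, $\|h\|\lesssim\|v\|\lesssim\|h\|$. So (6) yields $\|h\|^2\lesssim J\sqrt\gamma\,\|h\|+\gamma$, and hence $\|h\|^2\lesssim J^2\gamma$. ∎

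### B.2 The error on imposter pairs

The real and imposter laws are nearly singular, so a change of measure would cost a factor exponential in $d$. The next lemma avoids this.

**Lemma 4.** Every $T\in\mathcal T$ satisfies $\mathbb E_\otimes\Delta^2\lesssim J^4\gamma$.

*Proof.* If $\gamma>\gamma_0$, use $|T|\lesssim J^2$ and $\mathbb E_\otimes S^2\lesssim d^2$.

Otherwise write $\Delta=\Gamma+a(x)+a(x')$, where $a$ collects the terms involving at most one frame and
$$\Gamma=z^\top(M^\top M-G^\star)z'+\langle h(x),Mz'+h(x')\rangle+\langle Mz,h(x')\rangle .$$
Under either law, the first term has second moment $\lesssim d\,\|M^\top M-G^\star\|_F^2\lesssim d\gamma$. The other two have second moment $\lesssim J^4\gamma$, by (5) and Lemma 3.

By (2), $\mathbb E[a(x)a(x')]\ge(\mathbb Ea)^2$. Therefore
$$\mathbb E_\otimes\big(a(x)+a(x')\big)^2\le\mathbb E\big(a(x)+a(x')\big)^2\le2\,\mathbb E\Delta^2+2\,\mathbb E\Gamma^2\lesssim J^4\gamma .$$
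Combining this with the bound on $\mathbb E_\otimes\Gamma^2$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Let $T^\star\in\mathcal T$ use $\phi^\star$ and the parameters of Definition 1, which satisfy the constraints of Algorithm 1. It equals $S$ unless clipping occurs, which has probability at most $4de^{-R^2/2}$ under either law. By Cauchy–Schwarz, $\mathcal E(T^\star)\lesssim1/n$.

Let $Y_T$ be the loss of $T$ on one triple minus the loss of $T^\star$. Then $\mathbb EY_T=\mathcal E(T)-\mathcal E(T^\star)$ and $|Y_T|\lesssim J^4$. Lemmas 1 and 4, applied to both $T$ and $T^\star$, give
$$\mathbb EY_T^2\lesssim J^4\,\mathbb E(T-T^\star)^2+\mathbb E_\otimes(T-T^\star)^2\lesssim J^4\big(\mathcal E(T)+1/n\big).$$

Discretizing $(G,B,c)$ gives a subset of $\mathcal T$ that approximates every critic within $1/(nJ^2)$ in the supremum norm. Its log-cardinality is $\lesssim\ln|\Phi|+d^2\ln n$. Passing to the approximation changes each loss by $\lesssim1/n$.

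Put $\mathcal C=d^2\ln n+\ln(|\Phi|/\delta)$, and let $\bar Y_T$ be the sample mean of $Y_T$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $T$ in the subset satisfies
$$\mathbb EY_T-\bar Y_T\lesssim\sqrt{\frac{J^4(\mathcal E(T)+1/n)\,\mathcal C}{n}}+\frac{J^4\mathcal C}{n}.$$
The approximation of $\hat T$ has $\bar Y_T\lesssim1/n$. Solving the inequality gives $\mathcal E(\hat T)\lesssim J^4\mathcal C/n$.

For the stated $n$ we have $\mathcal E(\hat T)+1/n\le\gamma_0$, so Lemma 3 applies to $\hat T$. The map $M^{-1}(f-\mu)$ is an affine function of $\hat\phi$ and differs from $z$ by $M^{-1}h$. Thus
$$\operatorname{err}(\hat\phi)\le\|M^{-1}h\|^2\lesssim\frac{J^6\mathcal C}{n}\lesssim\frac{d^3\,\mathcal C\ln^3n}{n},$$
which gives $\operatorname{err}(\hat\phi)\le\epsilon$ when the constant in the theorem is large enough. ∎

## C Analysis of MomentSieve

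Here $(x,x')$ are consecutive frames. Let $Kg=\mathbb E[g(x')\mid z]$ and $K^*g=\mathbb E[g(x)\mid z']$. Mehler's formula, applied in the singular bases of $A$, gives three facts:

- Both operators preserve Hermite degree.
- Both have norm at most $\|A\|_{\rm op}^m$ on degree $m$.
- In suitable orthonormal coordinates, $K^*KH_\nu=\sigma^{2\nu}H_\nu$, where the $\sigma_j$ are the singular values of $A$.

We write $\Lambda$ for any quantity bounded by $(2dk)^{Ck}\lambda^{-C}$, with $C$ independent of $C_1$. The sample count in Theorem 2 is immediate from the choice of $\eta$.

**The true decoder is accepted.** For $C_1$ large, $R^{k+4}\le1/\eta$. By Hoeffding's inequality, with probability at least $1-\delta$ every monomial of degree at most $k+4$ in $(u,u',v,v')$ has empirical mean within $\eta^3$ of its expectation, for all $\phi,\psi\in\Phi$. We condition on this event.

For $C_0$ large, removing the clipping from $\phi^\star$ changes each such expectation by at most $\eta^3$. So for $\phi=\phi^\star$, the matrix $\hat A$ is entrywise within $2\eta^3$ of $A$. With $(z,z',A)$ in place of $(u,u',\hat A)$, every tested statistic has mean zero, because $\mathbb E[z'\mid x]=Az$ and $\mathbb E[z\mid x']=A^\top z'$. The empirical means are thus at most $Cd^2\eta^2\le\eta$ in absolute value, and $\phi^\star$ is accepted.

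Now fix any accepted $\phi$. Its tested statistics have population means at most $2\eta$ in absolute value. Let $g$ be the projection of $u$ onto polynomials in $z$ of degree at most $k$, and let $r=u-g$. There are at most $\Lambda$ Hermite polynomials of such degree, and each has total coefficient mass at most $\Lambda$. So the tests with $\psi=\phi^\star$ give
$$\|Kg-\hat Ag\|\le\Lambda\eta,\qquad\|K^*g-\hat A^\top g\|\le\Lambda\eta. \tag{7}$$

**Step 1: $u$ is nearly a polynomial.** Let $V=\mathbb E[rr^\top]$. Since $K$ and $K^*$ preserve degree,
$$\mathbb E[u'u^\top]=\mathbb E[(Kg)g^\top]+\mathbb E[r'r^\top],\qquad\mathbb E[uu^\top]=\mathbb E[gg^\top]+V .$$
Together with (7) and the whitening test, this gives $\|\hat AV-\mathbb E[r'r^\top]\|_{\rm op}\le\Lambda\eta$.

The function $r$ has no component of degree at most $k$, so (1) implies $\|\mathbb E[r'r^\top]\|_{\rm op}\le\frac\lambda2\|V\|_{\rm op}$. On the other hand, $\|\hat AV\|_{\rm op}\ge\frac{3\lambda}4\|V\|_{\rm op}$. Hence $\|r\|^2\le\Lambda\eta$.

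**Step 2: $g$ is nearly orthogonal to its Laplacian.** By (7), $\|K^*Kg-\hat A\hat A^\top g\|\le\Lambda\eta$. Rotate the output coordinates to diagonalize $\hat A\hat A^\top$. Each coordinate then satisfies $\|K^*Kg_i-s_ig_i\|\le\Lambda\eta$ for some $s_i\ge\lambda^2/2$.

Call $\nu$ *near* if $|\sigma^{2\nu}-s_i|\le\lambda s_i/4$. The part of $g_i$ on the remaining indices has norm at most $\Lambda\eta$. The Laplacian $\nabla^2$ connects $\nu+2e_j$ only to $\nu$. These two indices cannot both be near, since their eigenvalues have ratio $\sigma_j^4\le1-\lambda$. As $\nabla^2$ has norm at most $dk$ on polynomials of degree at most $k$, we conclude that
$$|\mathbb E\langle g,\nabla^2g\rangle|\le\Lambda\eta .$$

**Step 3: the fourth moment forces degree one.** Gaussian integration by parts gives
$$\mathbb E\big[|g|^2(|z|^2-d)\big]=\mathbb E\,\nabla^2|g|^2=2\sum_\nu|\nu||\hat g_\nu|^2+2\,\mathbb E\langle g,\nabla^2g\rangle .$$
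The fourth-moment test and Cauchy–Schwarz give
$$\mathbb E\big[|u|^2(|z|^2-d)\big]=\mathbb E\big[(|u|^2-d)(|z|^2-d)\big]\le\sqrt{(2d+2\eta)\,2d}\le2d+\eta .$$
The two left-hand sides differ by $\mathbb E[\langle r,u+g\rangle(|z|^2-d)]$. This is at most $\Lambda\sqrt\eta$ in absolute value by Hölder's inequality, using Step 1 for $r$, the fourth-moment test for $u$, and hypercontractivity for $g$.

It follows that $\sum_\nu|\nu||\hat g_\nu|^2\le d+\Lambda\sqrt\eta$. The first two tests and Step 1 give $\sum_{|\nu|\ge1}|\hat g_\nu|^2\ge d-\Lambda\eta$. Subtracting,
$$\sum_{|\nu|\ge2}|\hat g_\nu|^2\le\Lambda\sqrt\eta .$$
So the linear part $Mz$ of $u$ satisfies $\|u-Mz\|^2\le\Lambda\sqrt\eta$ and $\|MM^\top-I\|_{\rm op}\le\Lambda\sqrt\eta$. For $C_1$ large, $\operatorname{err}(\hat\phi)\le\|M^{-1}u-z\|^2\le\epsilon$. This proves Theorem 2. ∎

## D Lower Bounds

### D.1 Proof of Theorem 3

**The dynamics.** The state is $z=(s,\zeta)$. The scalar $\zeta$ is an autoregression with coefficient $\lambda$, independent of $s$. The array $s$ consists of $L$ independent rings, each of length $L$, which rotate by one position per step:
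$$s_{t+1}(i,a+1)=\tfrac12s_t(i,a)+\tfrac{\sqrt3}2N(0,1),\qquad i\in\{1,\dots,L\},\ a\in\mathbb Z_L .$$
The singular values of $A$ are $1/2$ and $\lambda$.

**Negative overlaps.** For integers $1\le\ell\le L/4$, define
$$o_\ell(s,s')=\frac1L\sum_{i=1}^L\operatorname{sign}\big(s(i,0)-s(i,\ell)\big)\,\operatorname{sign}\big(s'(i,0)-s'(i,\ell)\big).$$
With congruences taken modulo $L$, the process $s_t(i,0)-s_t(i,\ell)$ has autocorrelation
$$2^{-g}\Big(\mathbf 1\{g\equiv0\}-\tfrac12\mathbf 1\{g\equiv\ell\}-\tfrac12\mathbf 1\{g\equiv-\ell\}\Big)$$
at lag $g\ge1$. This equals $-2^{-\ell-1}$ at $g=\ell$. At every other lag it has magnitude at most $2^{-L/2}$.

Gaussians with correlation $\varrho$ have signs with correlation $\frac2\pi\arcsin\varrho$. Put $\tau_\ell=\frac2\pi\arcsin(2^{-\ell-1})$, which lies in $[8^{-\ell},1]$. For two distinct frames, let $t_\ell=-\tau_\ell$ if they lie in the same clip at lag $\ell$, and let $t_\ell=0$ otherwise. Then $o_\ell$ is an average of $L$ independent signs, and its mean is within $2^{-L/2}$ of $t_\ell$. By Hoeffding's inequality,
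$$\big(\mathbb E|o_\ell-t_\ell|^{2m+2}\big)^{1/2}\le(Cm/L)^{(m+1)/2}. \tag{8}$$

**A flat kernel.** Let
$$p_\ell(y)=c_\ell\int_0^yv^m(v+\tau_\ell)^m\,dv ,$$
where $c_\ell$ is chosen so that $p_\ell(-\tau_\ell)=\lambda^\ell$. Since $m$ is odd, the integral at $y=-\tau_\ell$ equals
$$\frac{\tau_\ell^{2m+1}(m!)^2}{(2m+1)!}\ \ge\ 2^{-9m\ell}\,12^{-m}.$$
So $c_\ell>0$, and $p_\ell$ has nonnegative coefficients. Moreover $2^mc_\ell\le2^{-7m\ell}24^m\le4^{-\ell}$. Bounding the integrand gives, for $y\in[-1,1]$ and $t\in\{0,-\tau_\ell\}$,
$$|p_\ell(y)-p_\ell(t)|\le4^{-\ell}|y-t|^{m+1}. \tag{9}$$

By the Schur product theorem, $\kappa(s,s')=\sum_\ell p_\ell(o_\ell(s,s'))$ is a positive semidefinite kernel. Its diagonal is a constant $\kappa_0\le1/3$. Let $\Psi$ be a centered Gaussian random function with covariance $\kappa$. It depends on $s$ only through finitely many signs.

**The renderings.** A frame is $x=(s,y^0,y^1)$, and $\Phi$ consists of the two maps $\phi_i(x)=(s,y^i)$. In world $i\in\{0,1\}$,
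$$y^i=\zeta,\qquad y^{1-i}=\Psi(s)+\sqrt{1-\kappa_0}\;N(0,1),$$
with fresh noise in every frame. For each fixed $\Psi$, this rendering satisfies Assumption 2.

Let $\mathbb P_i$ be the law of the data in world $i$, averaged over $\Psi$. Let $\mathbb Q$ be the law under which $y^0$ and $y^1$ are independent copies of the process $\zeta$, both independent of $s$.

**Lemma 5.** For data consisting of $N$ frames, $\operatorname{TV}(\mathbb P_i,\mathbb Q)\le N(Cm/L)^{(m+1)/2}$.

*Proof.* The values of $(s,y^i)$ have the same law under both measures, so we condition on them. The $N$ values of $y^{1-i}$ then have law $N(0,\Sigma)$ under $\mathbb P_i$ and $N(0,\Sigma_0)$ under $\mathbb Q$. Both matrices have unit diagonal and are at least $I/2$.

An off-diagonal entry of $\Sigma$ is $\sum_\ell p_\ell(o_\ell)$. The corresponding entry of $\Sigma_0$ equals $\sum_\ell p_\ell(t_\ell)$, except at lags above $L/4$, where the discrepancy is at most $\lambda^{L/4}\le L^{-(m+1)/2}$. By (8) and (9),
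$$\mathbb E\|\Sigma-\Sigma_0\|_F\le N(Cm/L)^{(m+1)/2}.$$
The two KL divergences between these Gaussians sum to
$$\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}(\Sigma-\Sigma_0)\big)\le2\|\Sigma-\Sigma_0\|_F^2 .$$
By Pinsker's inequality, the conditional total variation is at most $\|\Sigma-\Sigma_0\|_F$. Taking expectations proves the lemma. ∎

**Wrapping up.** Run the learner on its $N$ frames, and then draw $N_1=Cd$ further independent frames. Let $X$ be the $N_1\times(d+2)$ matrix whose rows are $(1,s,y^0,y^1)$ for the new frames. Under $\mathbb Q$, all entries outside the first column are independent standard Gaussians. So for $C$ large, $\sigma_{\min}(X)^2\ge N_1/4$ with probability at least $0.99$.

Let $E_i$ be the event that regressing $(s,y^i)$ on $(1,\hat\phi(x))$ over the new frames leaves total squared residual at most $N_1/10$. If both events hold, then $X$ is within squared Frobenius distance $N_1/5$ of a matrix of rank at most $d+1$. This forces $\sigma_{\min}(X)^2\le N_1/5$. Hence $\mathbb Q(E_0)+\mathbb Q(E_1)\le1.01$.

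On the other hand, the learner's guarantee and Markov's inequality give $\mathbb P_i(E_i)\ge\frac23\cdot\frac9{10}=0.6$. So $\operatorname{TV}(\mathbb P_i,\mathbb Q)\ge0.09$ for some $i$. Lemma 5, applied to all $N+N_1$ frames, proves the theorem. ∎

### D.2 Proof of Proposition 1

Draw $\tau\in\{\pm1\}^L$ uniformly, and set $\tau_0=1$. A frame is $(j,y)$ with $y=\tau_jz$. The index $j$ is drawn afresh in each frame: it is $0$ with probability $1-8\epsilon$, and otherwise uniform on $\{1,\dots,L\}$. The class $\Phi$ consists of the $2^L$ maps $(j,y)\mapsto\tau_jy$.

Given $\hat\phi$, let $c_j=\operatorname{Cov}(\hat\phi(j,y),y)$ for $y\sim N(0,1)$, and guess $\hat\tau_j=\operatorname{sign}(c_0c_j)$. Suppose that a probe $W\hat\phi+w$ has error at most $\epsilon$. Its error conditional on $j$ is at least $1$ whenever $W\tau_jc_j\le0$. Therefore $Wc_0>0$, and at most $L/8$ of the guesses are wrong.

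With at most $L/(64\epsilon)$ frames, the expected number of frames with $j\ne0$ is at most $L/8$. So with probability at least $3/4$, at least $L/2$ indices are never seen. Their signs are uniform given the data, so with conditional probability at least $1/2$, at least $L/4$ guesses are wrong. The learner therefore fails with probability at least $3/8>1/3$. ∎
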